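# Beyond the Frieze–Jerrum Ratio for MAX k-CUT with k ≥ 3

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\alpha_k$ be the exact performance ratio of the Frieze–Jerrum algorithm for MAX $k$-CUT. For $3\le k\le n$ and arbitrary $n$-vertex graphs with non-negative weights, randomised algorithms are presented that achieve (a) ratio $\alpha_k+\exp(-O(\sqrt{\ln k\ln n}))$ in polynomial time, and (b) for fixed $k$ and sufficiently small $\varepsilon>0$, ratio $\alpha_k+\varepsilon$ in time $n^{O(1)}\exp(\varepsilon^{\Omega(\ln(1/\varepsilon))}n)$. Both add a quadratic bias to the rounding of a semidefinite relaxation. The size of the gain is estimated by following a random walk on the solution vectors.

## 1 Introduction

Frieze and Jerrum [8] extended the semidefinite programming method of Goemans and Williamson [10] from cuts to partitions with $k$ blocks. Their algorithm has remained the best available for general graphs. In this paper we improve its guarantee for every $k\ge3$.

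We are given a vertex set $V=\{1,\dots,n\}$ and symmetric weights $w_{ij}\ge0$, not all zero, with $w_{ii}=0$. The weight $w(\mathcal P)$ of a partition $\mathcal P$ is the total weight of the edges joining different blocks. MAX $k$-CUT asks for a partition into $k$ blocks of maximum weight $W^*$. We allow empty blocks, since splitting a block cannot reduce the weight. With $\psi(\rho)=(1-1/k)(1-\rho)$, the relaxation used in [8] is

$$
\begin{array}{lll}
\mathrm{SDP}_k: & \text{maximise} & \sum_{i<j}w_{ij}\,\psi(v_i\cdot v_j)\\
&\text{subject to}& |v_i|=1,\quad v_i\cdot v_j\ge-1/(k-1),\quad\forall i,j.
\end{array}
$$

A solution is rounded by drawing independent standard Gaussian vectors $z_1,\dots,z_k$ and placing $i$ in the block $a$ that maximises $v_i\cdot z_a$. If $\Phi_k(\rho)$ is the probability that this separates two vectors with inner product $\rho$, the performance ratio is

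$$\alpha_k=\inf_{-1/(k-1)\le\rho<1}\frac{\Phi_k(\rho)}{\psi(\rho)}.$$

The main theorem of [8] gives numerical lower bounds on $\alpha_k$ and shows that $\alpha_k-(1-k^{-1})\sim2k^{-2}\ln k$.

Later work has determined this constant. De Klerk, Pasechnik and Warners [15] and Goemans and Williamson [11] found $\alpha_3=0.836008\ldots$. García-Soriano and Miyauchi [9, Theorems 4.8 and 4.9] proved that

$$\alpha_k=\Phi_k(-1/(k-1))\quad\text{for all }k\ge3, \tag{1}$$

and that no better ratio holds for the algorithm.

There are also limits on other algorithms. Assume the Unique Games Conjecture, a proof of which has been announced [17]. Khot, Kindler, Mossel and O'Donnell [14] showed that it is then NP-hard to improve the term $2k^{-2}\ln k$ by a constant factor for large $k$. Heilman [12] showed that it is NP-hard to add any positive constant to $\alpha_3$. A polynomial-time improvement valid for all $k\ge3$ must therefore be expected to vanish as $n\to\infty$, and the question is how slowly it can do so.

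We describe a heuristic "BIAS" whose gain decays more slowly than every power of $n$, whenever $k=n^{o(1)}$.

**Theorem 1** *Let $3\le k\le n$. The heuristic BIAS runs in randomised polynomial time, and its output $\mathcal P$ has the following properties.*

*(i) For an absolute constant $C$ and all non-negative weights,*
$$\mathbf E(w(\mathcal P))\ge\Bigl(\alpha_k+e^{-C\sqrt{\ln k\ln n}}\Bigr)W^*.$$

*(ii) If $k-1$ is a power of two, there are arbitrarily large graphs, each with an optimal solution of $\mathrm{SDP}_k$, such that rounding this solution gives*
$$\mathbf E(w(\mathcal P))\le\Bigl(\alpha_k+O_k\bigl(e^{-\sqrt{\ln(k-1)\ln n}}\bigr)\Bigr)W^*.$$

We know of no earlier guarantee for $k\ge3$ on general graphs that exceeds $\alpha_k$ by more than an inverse polynomial in $n$. Part (ii) shows that the form of the exponent is right for our heuristic. It says nothing about other algorithms.

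The closest earlier work concerns $k=2$ and restricted instances. Feige, Karpinski and Langberg [7] improved the Goemans–Williamson ratio on graphs of maximum degree $d$ by local search. After progress by Hsieh and Kothari [13], Buhai et al. [5] obtained a gain of $\Omega(1/(d\log d))$. Chang, Ghoshal and Lee [6] obtained a gain depending on the dimension of the solution, when it satisfies triangle inequalities. In general both the degree and the dimension may be polynomial in $n$.

Our rounding follows the scheme of [5]: all scores are shifted simultaneously by a function of the neighbouring vectors, so that the gain is linear in the shift and the loss is quadratic. The shift in [5] is an odd function of the Gaussian vector, and its analysis uses triangle inequalities. Ours is even, and with three or more blocks it yields a gain proportional to the squared norm of a local covariance matrix. The main step is to show that $n$ vectors cannot make this norm very small, whatever the degree and dimension. This step uses a random walk, in the spirit of the growth and chaining arguments of [1, 2].

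Our second result shows how much time suffices for a constant gain.

**Theorem 2** *For $3\le k\le L\le n$ there is a randomised algorithm with running time $n^{O(1)}L^{O(n/L)}$ whose output satisfies*
$$\mathbf E(w(\mathcal P))\ge\Bigl(\alpha_k+e^{-C\sqrt{\ln k\ln L}}\Bigr)W^*,$$
*where $C$ is an absolute constant. Consequently, for each fixed $k\ge3$ there is $c_k>0$ such that, for all sufficiently small $\varepsilon>0$, the ratio $\alpha_k+\varepsilon$ is achievable in time $n^{O(1)}\exp(\varepsilon^{c_k\ln(1/\varepsilon)}n)$.*

Thus the coefficient of $n$ in the exponent tends to zero faster than every power of $\varepsilon$. Trade-offs for vertex cover and sparsest cut were given by Manurangsi and Trevisan [16]. Our proof combines BIAS with the conditioning technique of Barak, Raghavendra and Steurer [4] and Raghavendra and Tan [18].

We prove nothing new for $k=2$, where the first-order effect of our bias is zero. The constants have not been optimised, and the gains are too small to be of practical use.

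## 2 MAX k-CUT

Throughout, $k\ge3$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and the constants in $O(\cdot)$ are absolute. We describe the algorithms in real arithmetic. All claimed gains are at least $n^{-O(1)}$, so it suffices to solve the semidefinite programs to inverse polynomial accuracy.

Let $W=\sum_{i<j}w_{ij}$ and $d_i=\sum_jw_{ij}$. A random partition shows that $W^*\ge2W/3$. Put

$$\gamma=\frac1{8k},\qquad\delta=c_0k^{-7},$$

where $c_0$ is a sufficiently small absolute constant.

Given a feasible solution of $\mathrm{SDP}_k$, in any dimension, write $\rho_{ij}=v_i\cdot v_j$. Call the pair $ij$ *critical* if $\rho_{ij}\le-\gamma$. For such a pair $\gamma\le|\rho_{ij}|\le1/2$, and

$$r_{ij}=\frac{v_j-\rho_{ij}v_i}{\sqrt{1-\rho_{ij}^2}} \tag{2}$$

is a unit vector orthogonal to $v_i$. It is the direction in which $v_j$ lies when seen from $v_i$.

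**BIAS**

**Step 1.** Solve $\mathrm{SDP}_k$ to obtain $v_1,\dots,v_n$.

**Step 2.** For each $i$ form
$$M_i=\frac1{d_i}\sum_{j:\ ij\text{ critical}}w_{ij}\,r_{ij}r_{ij}^{\mathsf T},\qquad b_i(z)=z^{\mathsf T}M_iz-\operatorname{tr}M_i,$$
taking $M_i=0$ if $d_i=0$.

**Step 3.** Draw independent standard Gaussian vectors $z_1,\dots,z_k$.

**Step 4.** Place $i$ in the block $a$ that maximises $v_i\cdot z_a-\delta\,b_i(z_a)$.

Informally, vertex $i$ avoids a block whose vector has a large component in the directions of its neighbours.

The matrix $M_i$ is positive semidefinite, has trace at most 1, and satisfies $M_iv_i=0$. Hence, for standard Gaussian $z$, the variable $b_i(z)$ is independent of $v_i\cdot z$. It has mean 0 and variance $2\|M_i\|_F^2$, where $\|\cdot\|_F$ is the Frobenius norm. Define

$$Q=\sum_id_i\|M_i\|_F^2,\qquad\eta_{ij}^2=\delta^2\bigl(\|M_i\|_F^2+\|M_j\|_F^2\bigr),\qquad\tau_{ij}=r_{ij}^{\mathsf T}M_ir_{ij},$$

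the last for critical pairs only. Directly from these definitions,

$$\sum_{i<j}w_{ij}\eta_{ij}^2=\delta^2Q,\qquad\sum_{\substack{i<j\\ij\text{ critical}}}w_{ij}(\tau_{ij}+\tau_{ji})=Q. \tag{3}$$

We first show that the gain is at least a multiple of $Q$, and then bound $Q$ from below. We begin with some properties of the unbiased rounding.

**Lemma 3** *We have $\alpha_k\le1-2\gamma$. For $-\gamma\le\rho\le1$,*
$$\Phi_k(\rho)\ge(1-\gamma)\psi(\rho)\quad\text{and}\quad\Phi_k(\rho)^2\ge c\,\psi(\rho).$$

**Proof** By [8, Lemma 5], $N_k(\rho)=1-\Phi_k(\rho)$ has an expansion $\sum_ma_m\rho^m$, valid for $|\rho|\le1$, with $a_m\ge0$ and $a_0=1/k$. Since $N_k(1)=1$ and $N_k(-1)=0$, the even coefficients sum to $1/2$, and so do the odd ones. Therefore

$$1-\alpha_k\ge N_k\Bigl(-\frac1{k-1}\Bigr)\ge\frac1k-\frac1{2(k-1)}\ge2\gamma.$$

On $[0,1]$, convexity of $N_k$ gives $\Phi_k\ge\psi$. On $[-\gamma,0]$,

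$$\Phi_k(\rho)\ge1-\frac1k-\frac{\rho^2}2\ge(1+\rho)\psi(\rho)\ge(1-\gamma)\psi(\rho).$$

This proves the second claim, and the third for $\rho\le0$.

For the remaining case let $\rho=\cos\theta$ with $0<\theta\le\pi/2$, and let $m=\lfloor\pi/(2\theta)\rfloor$. Then $\pi/4\le m\theta\le\pi/2$. Consider $m+1$ coplanar unit vectors at successive angles $\theta$. If the first and last are separated, so is some consecutive pair. Thus

$$m\,\Phi_k(\cos\theta)\ge\Phi_k(\cos m\theta)\ge\psi(1/\sqrt2).$$

It follows that $\Phi_k(\rho)\ge c\theta$, whereas $\psi(\rho)\le\theta^2/2$. $\square$

Let $p_{ij}$ be the probability that Steps 2–4 separate $i$ and $j$. The next lemma is where the hypothesis $k\ge3$ is essential.

**Lemma 4** *There is a function $\kappa_k$ on $[-1/(k-1),0]$, with $\kappa_k\ge c/k$, such that every critical pair satisfies*
$$p_{ij}=\Phi_k(\rho_{ij})+\delta\,\kappa_k(\rho_{ij})(\tau_{ij}+\tau_{ji})+O(k^2\eta_{ij}^2).$$

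The proof is a calculation with the bivariate normal distribution, and is postponed to the end of the section. The other pairs have enough slack for a crude estimate.

**Lemma 5** *If $ij$ is not critical, then $p_{ij}\ge(\alpha_k+\gamma/2)\psi(\rho_{ij})-O(k^6\eta_{ij}^2)$.*

**Proof** If the bias changes the block of $i$, then for some $a\ne a'$,

$$|v_i\cdot(z_a-z_{a'})|\le\delta\,|b_i(z_a)-b_i(z_{a'})|.$$

The two sides are independent. The variable $v_i\cdot(z_a-z_{a'})$ has density at most $1/(2\sqrt\pi)$, and the right side has expectation at most $2\delta\|M_i\|_F$. Summing over pairs $\{a,a'\}$, the block changes with probability at most $k^2\delta\|M_i\|_F/\sqrt\pi$. The same argument applies to $j$, so

$$p_{ij}\ge\Phi_k(\rho_{ij})-k^2\eta_{ij}.$$

If $k^2\eta_{ij}\le\gamma\Phi_k(\rho_{ij})/2$, Lemma 3 gives

$$p_{ij}\ge(1-3\gamma/2)\psi(\rho_{ij})\ge(\alpha_k+\gamma/2)\psi(\rho_{ij}).$$

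Otherwise Lemma 3 gives $\psi(\rho_{ij})=O(k^6\eta_{ij}^2)$, and the claim follows from $p_{ij}\ge0$. $\square$

Let $S=\sum_{i<j}w_{ij}\psi(\rho_{ij})$, and let $S'$ be the part of this sum that comes from non-critical pairs.

**Corollary 6** *Applied to any feasible solution of $\mathrm{SDP}_k$, Steps 2–4 give*
$$\mathbf E(w(\mathcal P))\ge\alpha_kS+\frac\gamma2S'+ck^{-8}Q.$$

**Proof** Sum the estimates of Lemmas 4 and 5, using $\Phi_k\ge\alpha_k\psi$ and (3). The terms involving $Q$ contribute at least $(c\delta/k-Ck^6\delta^2)Q$. This is at least a positive constant times $k^{-8}Q$ when $c_0$ is small enough. $\square$

We turn to the lower bound on $Q$. Suppose that the directions leaving each vertex are well spread. Then a step of a random walk is unlikely to be correlated with any vector fixed in advance. On the other hand, we shall see that every step is correlated with the vector at which the walk ends. These facts are compatible only if there are many possible endpoints.

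The subspace $H$ in the following statement is needed only in Section 3. For Theorem 1 one may take $H=\{0\}$ and $\Lambda=n$.

**Lemma 7** *Let $X_0,X_1,\dots$ be a stationary Markov chain on a subset of $V$. Let $v_x$, for $x\in V$, be unit vectors with $\gamma\le|v_x\cdot v_y|\le1/2$ for every possible transition $x\to y$. Define $r_{xy}$ by (2), and put*
$$D_x=\mathbf E\bigl(r_{xX_1}r_{xX_1}^{\mathsf T}\mid X_0=x\bigr),\qquad\lambda=\mathbf E\|D_{X_0}\|_{\rm op}.$$
*Let $u_x$ be the component of $v_x$ orthogonal to a fixed subspace $H$ of dimension at most $k$. Suppose that $\Lambda\ge1$ and*
$$\mathbf E\sum_{y\in V}(u_{X_0}\cdot u_y)^2\le\Lambda.$$
*Then, for every integer $T\ge1$,*
$$\lambda\ge\frac{\gamma^{2T}\Lambda^{-1/T}}{136\,kT}.$$

**Proof** Since $\operatorname{tr}D_x=1$, we have $\lambda>0$. We may assume that $\lambda\le\gamma^{2T}/(136k)$.

Write $V_t=v_{X_t}$, $r_t=r_{X_{t-1}X_t}$, $\rho_t=V_{t-1}\cdot V_t$ and $\sigma_t=\sqrt{1-\rho_t^2}$. Then

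$$V_t=\rho_tV_{t-1}+\sigma_tr_t. \tag{4}$$

If $e$ is a unit vector determined by $X_0,\dots,X_{t-1}$, the Markov property gives

$$\mathbf E\bigl((e\cdot r_t)^2\mid X_0,\dots,X_{t-1}\bigr)\le\|D_{X_{t-1}}\|_{\rm op}. \tag{5}$$

In particular $e\cdot r_t$ has $L^2$ norm at most $\sqrt\lambda$. Now let $e$ be a unit vector determined by $X_0,\dots,X_s$. Iterating (4) and using $|\rho_t|\le1/2$, we obtain

$$\bigl\|\,e\cdot V_T-\rho_{s+1}\cdots\rho_T\,(e\cdot V_s)\,\bigr\|_{L^2}\le\sum_{t=s+1}^T2^{-(T-t)}\sqrt\lambda\le2\sqrt\lambda. \tag{6}$$

We bound the probabilities of four exceptional events.

First take $e=r_s$ in (6), for $1\le s\le T$. We have $r_s\cdot V_s=\sigma_s\ge\sqrt3/2$, and $\sqrt3/2-1/2>1/3$. Chebyshev's inequality therefore gives

$$\Pr\bigl(|r_s\cdot V_T|<\tfrac12\gamma^{T-s}\text{ for some }s\bigr)\le\sum_{s=1}^T36\lambda\gamma^{-2(T-s)}\le12\lambda\gamma^{-2T}.$$

Second, taking $s=0$ and $e=V_0$ gives

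$$\Pr\bigl(|V_0\cdot V_T|<\tfrac34\gamma^T\bigr)\le64\lambda\gamma^{-2T}.$$

Third, let $\Pi$ be the orthogonal projection onto $H$. Applying (5) to an orthonormal basis of $H$ gives $\mathbf E|\Pi r_1|^2\le k\lambda$. By (4),

$$\|\Pi V_1\|_{L^2}\le\tfrac12\|\Pi V_0\|_{L^2}+\sqrt{k\lambda}.$$

Stationarity now implies $\mathbf E|\Pi V_t|^2\le4k\lambda$ for every $t$. By the Cauchy–Schwarz and Markov inequalities,

$$\Pr\bigl(|\Pi V_0\cdot\Pi V_T|>\tfrac14\gamma^T\bigr)\le16k\lambda\gamma^{-T}\le8k\lambda\gamma^{-2T}.$$

These three probabilities sum to at most $34k\lambda\gamma^{-2T}\le1/4$.

Fourth, by Markov's inequality, the probability that $\|D_{X_{s-1}}\|_{\rm op}>4T\lambda$ for some $1\le s\le T$ is at most $1/4$.

For $y\in V$, let $\mathcal E_y$ be the event that

$$\|D_{X_{s-1}}\|_{\rm op}\le4T\lambda\quad\text{and}\quad|r_s\cdot v_y|\ge\tfrac12\gamma^{T-s}\qquad\text{for all }1\le s\le T.$$

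We have shown that, with probability at least $1/2$, the event $\mathcal E_{X_T}$ occurs and $|u_{X_0}\cdot u_{X_T}|\ge\gamma^T/2$.

For a fixed $y$, however, we may apply (5) with $e=v_y$ at each step in turn. Whatever the previous history, the two conditions for step $s$ both hold with probability at most $16T\lambda\gamma^{-2(T-s)}$. Hence

$$\Pr(\mathcal E_y\mid X_0)\le(16T\lambda)^T\gamma^{-T(T-1)}.$$

Combining the two estimates,

$$\frac{\gamma^{2T}}8\le\mathbf E\sum_y(u_{X_0}\cdot u_y)^2\,\mathbf 1_{\mathcal E_y}\le\Lambda\,(16T\lambda)^T\gamma^{-T(T-1)}.$$

Thus $\lambda\ge\gamma^{T+1}(8\Lambda)^{-1/T}/(16T)$, which implies the claim. $\square$

**Corollary 8** *Let $v_1,\dots,v_n$ be feasible for $\mathrm{SDP}_k$, with value $S\ge W/2$. Let $u_i$ be the component of $v_i$ orthogonal to a subspace of dimension at most $k$. Suppose that $\Lambda\ge k$ and*
$$\Gamma:=\sum_i\frac{d_i}{2W}\sum_j(u_i\cdot u_j)^2\le\Lambda.$$
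*Then Steps 2–4 give*
$$\mathbf E(w(\mathcal P))\ge\alpha_kS+e^{-C\sqrt{\ln k\ln\Lambda}}\,W.$$

**Proof** Since $\Lambda\ge k$, factors of $k^{-O(1)}$ can be absorbed into the exponential. If $S'\ge W/4$, the result is therefore immediate from Corollary 6.

Otherwise the critical pairs have total weight $W_{\rm c}\ge W/4$, because $\psi(\rho_{ij})\le1$. Let $d_i'$ be the weight of the critical pairs at $i$. Consider the walk on $\{i:d_i'>0\}$ that moves along a critical pair $ij$ with probability $w_{ij}/d_i'$. It has the stationary distribution $d_i'/(2W_{\rm c})$, which is at most $4d_i/(2W)$. Lemma 7 thus applies with $4\Lambda$ in place of $\Lambda$. Choosing $T=\lceil\sqrt{\ln\Lambda/\ln k}\,\rceil$ gives

$$\lambda\ge e^{-C\sqrt{\ln k\ln\Lambda}}.$$

Now $d_iM_i=d_i'D_i$, so by the Cauchy–Schwarz inequality,

$$Q\ge\frac1{2W}\Bigl(\sum_id_i\|M_i\|_F\Bigr)^2\ge\frac{(2W_{\rm c}\lambda)^2}{2W}\ge\frac{\lambda^2W}8.$$

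Corollary 6 completes the proof. $\square$

Theorem 1(i) follows on taking the zero subspace and $\Lambda=n$, since an optimal solution has $S\ge W^*\ge2W/3$, and $W\ge W^*$. The proof also shows that the guarantee holds with the optimum of $\mathrm{SDP}_k$ in place of $W^*$.

For Theorem 1(ii) we use a bipartite version of the bilinear forms graph, a relative of the short code [3]. Let $q=k-1$ be a power of two, let $m\ge2$, and fix a non-zero additive map $\ell:\mathbb F_q\to\mathbb F_2$. The vertices are the $n=q^{m^2}$ matrices $A\in\mathbb F_q^{m\times m}$. Join $A$ to $A+B$, with unit weight, whenever $B$ has rank one and $\ell(\operatorname{tr}B)=1$. The graph is bipartite, so $W^*=W$.

Using orthonormal vectors $e_{x,y}$ indexed by $x,y\in\mathbb F_q^m$, set

$$v_A=(-1)^{\ell(\operatorname{tr}A)}\,q^{-m/2}\sum_xe_{x,Ax}.$$

Then

$$v_A\cdot v_{A'}=(-1)^{\ell(\operatorname{tr}(A-A'))}\,q^{-\operatorname{rank}(A-A')}.$$

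These vectors are feasible. Every edge has inner product $-1/q$, so the solution has value $W$ and is optimal.

Take two independent random neighbours $A+B$ and $A+B'$ of $A$. If $B-B'$ has rank two, their vectors have inner product $q^{-2}$, and so the corresponding directions (2) are orthogonal. The rank is less than two only if $B$ and $B'$ have the same row space or the same column space. Each of these spaces is a uniformly random line in $\mathbb F_q^m$. Hence

$$\|M_A\|_F^2=\mathbf E\,(r_{A,A+B}\cdot r_{A,A+B'})^2\le2q^{1-m}.$$

All edges are critical, so Lemma 4, (3) and (1) give $\mathbf E(w(\mathcal P))=(\alpha_k+O_k(q^{-m}))W$. Since $q^{-m}=e^{-\sqrt{\ln q\ln n}}$, this proves Theorem 1(ii).

It remains to prove Lemma 4. Let $f$ and $F$ be the density and distribution function of a pair of standard normal variables with correlation $\rho$, where $|\rho|\le1/2$. Let $g$ and $G$ be their univariate counterparts. We identify densities with measures, and write $\|\cdot\|$ for the total variation norm. The first task is to describe how a quadratic perturbation changes $f$.

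**Lemma 9** *Let $X$ have density $f$, and let $\beta:\mathbb R^2\to\mathbb R^2$ be a polynomial map of degree at most two. Then*
$$\bigl\|\operatorname{Law}(X-\beta(X))-f-\operatorname{div}(\beta f)\bigr\|=O\bigl(\mathbf E|\beta(X)|^2\bigr).$$

**Proof** Put $\zeta^2=\mathbf E|\beta(X)|^2$. By equivalence of norms in finite dimension, all coefficients of $\beta$ are $O(\zeta)$, uniformly for $|\rho|\le1/2$. The same holds for the cubic polynomial

$$\omega=\operatorname{div}(\beta f)/f=\operatorname{div}\beta+\beta\cdot\nabla\ln f.$$

The norm to be estimated is thus at most $2+O(\zeta)$, and we may assume that $\zeta$ is positive and smaller than a suitable constant.

Let $U$ be the closed disc of radius $\zeta^{-1/4}$ about the origin, and let $\Theta(x)=x-\beta(x)$. On $U$ we have $|\beta|=O(\zeta^{1/2})$, and the derivative of $\beta$ is $O(\zeta^{3/4})$. So $\Theta$ is injective on $U$, with positive Jacobian. By the contraction principle, $\Theta(U)$ contains the concentric disc of half the radius. The mass of $f$ outside $U$ and the mass of $|1+\omega|f$ outside $\Theta(U)$ are both $O(\zeta^2)$, by Gaussian tail bounds.

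After a change of variables, the rest of the norm is

$$\int_U\bigl|f(x)-(1+\omega(\Theta x))\,f(\Theta x)\det D\Theta(x)\bigr|\,dx. \tag{7}$$

On $U$ we have $\zeta(1+|x|)^3=O(\zeta^{1/4})$. Taylor expansion gives

$$
\begin{aligned}
f(\Theta x)/f(x)&=1-\beta\cdot\nabla\ln f+O(\zeta^2(1+|x|)^6),\\
\det D\Theta(x)&=1-\operatorname{div}\beta+O(\zeta^2(1+|x|)^2),\\
1+\omega(\Theta x)&=1+\omega(x)+O(\zeta^2(1+|x|)^4).
\end{aligned}
$$

The first-order terms cancel in the product, which is $1+O(\zeta^2(1+|x|)^6)$. Hence (7) is $O(\zeta^2)$. $\square$

**Proof of Lemma 4** Write $\rho=\rho_{ij}$, $\sigma=\sqrt{1-\rho^2}$ and $\eta=\eta_{ij}\le1$. For a standard Gaussian vector $z$, let $X=(v_i\cdot z,\,v_j\cdot z)$, and let $\mu$ be the law of

$$X-\delta\,(b_i(z),b_j(z)).$$

The $k$ pairs of scores seen by $i$ and $j$ are independent samples from $\mu$.

Condition on the component of $z$ orthogonal to $v_i$ and $v_j$. Then $X$ still has density $f$, and $\delta(b_i(z),b_j(z))$ becomes a polynomial map $\beta(X)$ of degree at most two. Averaged over the conditioning, $\mathbf E|\beta(X)|^2$ equals $2\eta^2$.

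When $X=(x,y)$, we have $r_{ij}\cdot z=\xi$ and $r_{ji}\cdot z=\xi'$, where

$$\xi=(y-\rho x)/\sigma,\qquad\xi'=(x-\rho y)/\sigma.$$

Since $M_iv_i=0$, the conditional mean of $b_i(z)$ given $X$ is $\tau_{ij}(\xi^2-1)$. Similarly that of $b_j(z)$ is $\tau_{ji}(\xi'^2-1)$. Averaging the estimate of Lemma 9, we find that $\|\mu-f-\nu\|=O(\eta^2)$, where

$$\nu=\delta\tau_{ij}\,\partial_x\bigl((\xi^2-1)f\bigr)+\delta\tau_{ji}\,\partial_y\bigl((\xi'^2-1)f\bigr).$$

As $0\le\tau_{ij}\le\|M_i\|_F$, and likewise for $\tau_{ji}$, we also have $\|\mu-f\|=O(\eta)$.

Consider the identity

$$\mu^{\otimes k}-f^{\otimes k}=\sum_{a=1}^k\mu^{\otimes(a-1)}\otimes(\mu-f)\otimes f^{\otimes(k-a)}.$$

Replacing $\mu^{\otimes(a-1)}$ by $f^{\otimes(a-1)}$, and then $\mu-f$ by $\nu$, changes the sum by $O(k^2\eta^2)$ in total variation. Evaluating on the event that one pair is largest in both coordinates, we obtain

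$$1-p_{ij}=1-\Phi_k(\rho)+k\int J\,d\nu+O(k^2\eta^2).$$

Here $J(x,y)$ is the probability of that event when one pair equals $(x,y)$ and the others are drawn from $f$:

$$J(x,y)=F(x,y)^{k-1}+(k-1)\int_x^\infty\!\!\int_y^\infty f\,F^{k-2}.$$

The function $J$ is symmetric and has bounded gradient. Integration by parts therefore gives the expansion in the lemma, with

$$\kappa_k(\rho)=k\iint(\partial_xJ)\,(\xi^2-1)\,f\,dx\,dy.$$

To find the sign of this integral, note that

$$\frac{\partial_xJ(x,y)}{k-1}=F(x,y)^{k-2}\int_{-\infty}^yf(x,y')\,dy'-\int_y^\infty f(x,y')F(x,y')^{k-2}\,dy'.$$

Substitute $y=\rho x+\sigma s$ and $y'=\rho x+\sigma t$, so that $f(x,y)\,dy=g(x)g(s)\,ds$. Interchanging $s$ and $t$ in the second term gives

$$\kappa_k(\rho)=k(k-1)\int g(x)^2\iint_{t<s}(s^2-t^2)\,g(s)g(t)\,F(x,\rho x+\sigma s)^{k-2}\,dt\,ds\,dx.$$

Define

$$h(s)=g(s)\bigl(sG(s)+g(s)\bigr)=g(s)\int_{-\infty}^sG(t)\,dt>0.$$

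Then

$$g(s)\int_{-\infty}^s(s^2-t^2)g(t)\,dt=g(s)\bigl((s^2-1)G(s)+sg(s)\bigr)=-h'(s).$$

Integrate by parts in $s$, and use $\partial_yF(x,y)=g(y)G(\xi')$. Returning to the variable $y$, we arrive at

$$\kappa_k(\rho)=k(k-1)(k-2)\iint g(x)^2\,g(y)\,h(\xi)\,G(\xi')\,F(x,y)^{k-3}\,dx\,dy. \tag{8}$$

The integrand is positive. The factor $k-2$ explains why the method needs three blocks.

For the lower bound, define $t_0$ by $1-G(t_0)=1/k$, so that $0<t_0\le\sqrt{2\ln k}$. Restrict (8) to the square $t_0\le x,y\le t_0+1/(1+t_0)$. There $g(x)$ and $g(y)$ are at least $c\,g(t_0)$, and

$$F(x,y)^{k-3}\ge(1-2/k)^{k-3}\ge e^{-2}.$$

Since $-1/(k-1)\le\rho\le0$, both $\xi$ and $\xi'$ are non-negative, and

$$\xi^2\le\frac{1+|\rho|}{1-|\rho|}(t_0^2+3)\le\frac k{k-2}(t_0^2+3)=t_0^2+O(1).$$

Thus $G(\xi')\ge1/2$ and $h(\xi)\ge g(0)g(\xi)\ge c\,g(t_0)$. It follows that

$$\kappa_k(\rho)\ge\frac{c\,k^3g(t_0)^4}{(1+t_0)^2}.$$

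The usual bound on the normal tail gives $g(t_0)\ge c(1+t_0)/k$, and so $\kappa_k(\rho)\ge c/k$. $\square$

## 3 MAX k-CUT in exponential time

The number of vertices enters Corollary 8 only through the bound on $\Gamma$. We now use additional time to make $\Gamma$ small. The relaxation and the potential argument are those of [4, 18], and we give the details for our parameters.

Let $R=\lceil n/L\rceil$. The variables of the program are probability distributions on the assignments $x_U\in\{1,\dots,k\}^U$, one for each set $U\subseteq V$ of size at most $R+1$. They are required to agree under taking marginals. The notation $\Pr$ is therefore unambiguous for events involving at most $R+1$ vertices.

$$
\begin{array}{lll}
\mathrm{SDP}_{k,R}:&\text{maximise}&\sum_{i<j}w_{ij}\Pr(x_i\ne x_j)\\
&\text{subject to}&\bigl[\Pr(x_U=\chi,\ x_i=a,\ x_j=b)\bigr]_{(i,a),(j,b)}\succeq0,\\
&&\text{for all }|U|\le R-1\text{ and all assignments }\chi\text{ to }U.
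\end{array}
$$

Every partition gives a feasible solution, so the optimum is at least $W^*$. There are at most $(ekL)^{n/L}$ matrix constraints, each of order $kn$. As $k\le L$, the program can be solved in time $n^{O(1)}L^{O(n/L)}$.

**CONDITION**

**Step 1.** Solve $\mathrm{SDP}_{k,R}$.

**Step 2.** Choose $t$ uniformly from $\{0,\dots,R-1\}$. Choose $t$ vertices independently and uniformly, let $U$ be the set they form, and draw $\chi$ from the distribution of $x_U$.

**Step 3.** Find vectors $y_{ia}$ with $y_{ia}\cdot y_{jb}=\Pr(x_i=a,\ x_j=b\mid x_U=\chi)$. Put $y_0=\sum_ay_{1a}$ and
$$v_i=\sqrt{\frac k{k-1}}\ \bigoplus_{a=1}^k\Bigl(y_{ia}-\frac{y_0}k\Bigr).$$

**Step 4.** Round $v_1,\dots,v_n$ by Steps 2–4 of BIAS.

The sums $\sum_ay_{ia}$ are unit vectors with all mutual inner products equal to 1, so each of them equals $y_0$. Consequently

$$v_i\cdot v_j=\frac{k\Pr(x_i=x_j\mid x_U=\chi)-1}{k-1}.$$

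The vectors $v_i$ are thus feasible for $\mathrm{SDP}_k$, and $\psi(v_i\cdot v_j)=\Pr(x_i\ne x_j\mid x_U=\chi)$. Their value $S$ is a random variable with $S\le W$ and $\mathbf E(S)\ge W^*\ge2W/3$. Hence

$$\Pr(S\ge W/2)\ge1/3. \tag{9}$$

Write $m_{ia}=y_{ia}\cdot y_0$ for the conditional probability that $x_i=a$, and let

$$K_{ia,jb}=y_{ia}\cdot y_{jb}-m_{ia}m_{jb}$$

be the conditional covariances. Let $H$ be the $k$-dimensional space spanned by the copies of $y_0$ in the $k$ summands. The component of $v_i$ orthogonal to $H$ is

$$u_i=\sqrt{\frac k{k-1}}\ \bigoplus_a(y_{ia}-m_{ia}y_0).$$

By the Cauchy–Schwarz inequality,

$$(u_i\cdot u_j)^2=\Bigl(\frac k{k-1}\sum_aK_{ia,ja}\Bigr)^2\le\frac{9k}4\sum_{a,b}K_{ia,jb}^2. \tag{10}$$

Regard the vertices and their values in Step 2 as being revealed one at a time. After $t$ have been revealed, let $\Gamma_t$ be the quantity $\Gamma$ of Corollary 8, and let

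$$\Psi_t=\sum_i\frac{d_i}{2W}\sum_am_{ia}^2\in[0,1].$$

The quantity $\Psi_t$ involves only $t+1$ vertices at a time, so it is defined for all $t\le R$.

Revealing $x_j$ increases the expectation of $m_{ia}^2$ by

$$\sum_{b:\,m_{jb}>0}\frac{K_{ia,jb}^2}{m_{jb}}\ge\sum_bK_{ia,jb}^2.$$

Averaging over $j$ and using (10), we obtain

$$\mathbf E(\Psi_{t+1})-\mathbf E(\Psi_t)\ge\frac4{9kn}\,\mathbf E(\Gamma_t),\qquad0\le t<R.$$

The left sides sum to at most 1. For the random $t$ chosen in Step 2 it follows that

$$\mathbf E(\Gamma)\le\frac{9kn}{4R}\le\frac{9kL}4,$$

and hence $\Pr(\Gamma>14kL)<1/6$.

Together with (9), this shows that the hypotheses of Corollary 8 hold with probability at least $1/6$, for $\Lambda=14kL\le L^5$. When they fail, Corollary 6 still gives expected weight at least $\alpha_kS$. Therefore

$$\mathbf E(w(\mathcal P))\ge\alpha_k\mathbf E(S)+\tfrac16\,e^{-C\sqrt{5\ln k\ln L}}\,W.$$

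After adjusting $C$, this is the first assertion of Theorem 2.

For the second assertion, take $C$ large enough for both theorems. Fix $k$ and put

$$L=\exp\Bigl(\frac{\ln^2(1/\varepsilon)}{C^2\ln k}\Bigr),$$

which is at least $k$ when $\varepsilon$ is small. If $L>n$, then BIAS already gains $\varepsilon$ in polynomial time. Otherwise CONDITION gains $\varepsilon$, and for small $\varepsilon$ its running time is at most $n^{O(1)}\exp(n/\sqrt L)$. This is the stated bound, with $c_k=1/(2C^2\ln k)$.

Two limitations remain. For fixed $\varepsilon$ the running time in Theorem 2 is still exponential in $n$. We do not know whether a constant gain is possible in subexponential time, a question raised for MAX CUT in [4]. Nor do we know whether a polynomial-time algorithm can gain $1/\operatorname{polylog}n$. Theorem 1(ii) shows that this would require a different rounding, or a more careful choice of the solution to be rounded.

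## References

[1] S. Arora, B. Barak and D. Steurer, Subexponential algorithms for Unique Games and related problems, *Journal of the ACM* **62** (2015), article 42.

[2] S. Arora, E. Chlamtac and M. Charikar, New approximation guarantee for chromatic number, *Proceedings of the 38th ACM Symposium on Theory of Computing*, 2006.

[3] B. Barak, P. Gopalan, J. Håstad, R. Meka, P. Raghavendra and D. Steurer, Making the long code shorter, *SIAM Journal on Computing* **44** (2015).

[4] B. Barak, P. Raghavendra and D. Steurer, Rounding semidefinite programming hierarchies via global correlation, *Proceedings of the 52nd IEEE Symposium on Foundations of Computer Science*, 2011, pp. 472–481.

[5] R.-D. Buhai, S. Ghoshal, N. Huang, P. Kothari, E. Lee, K. Makarychev and Y. Makarychev, Optimal algorithms and hardness for Max-Cut in bounded degree graphs, arXiv:2610.27216, 2026.

[6] H.-C. Chang, S. Ghoshal and E. Lee, Max Cut with small-dimensional SDP solutions, arXiv:2604.13971, 2026.

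[7] U. Feige, M. Karpinski and M. Langberg, Improved approximation of Max-Cut on graphs of bounded degree, *Journal of Algorithms* **43** (2002), pp. 201–219.

[8] A. Frieze and M. Jerrum, Improved approximation algorithms for MAX k-CUT and MAX BISECTION, *Algorithmica* **18** (1997), pp. 67–81. Numbering refers to the version of June 1995.

[9] D. García-Soriano and A. Miyauchi, Hermite brings a laptop: analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems, arXiv:2609.35453, 2026.

[10] M. X. Goemans and D. P. Williamson, Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming, *Journal of the ACM* **42** (1995), pp. 1115–1145.

[11] M. X. Goemans and D. P. Williamson, Approximation algorithms for MAX-3-CUT and other problems via complex semidefinite programming, *Journal of Computer and System Sciences* **68** (2004), pp. 442–470.

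[12] S. Heilman, Sharp hardness for MAX-3-CUT and Quantum MAX-CUT, arXiv:2608.00333, 2026.

[13] J.-T. Hsieh and P. K. Kothari, Approximating Max-Cut on bounded degree graphs: tighter analysis of the FKL algorithm, arXiv:2206.09204, 2022.

[14] S. Khot, G. Kindler, E. Mossel and R. O'Donnell, Optimal inapproximability results for MAX-CUT and other 2-variable CSPs?, *SIAM Journal on Computing* **37** (2007), pp. 319–357.

[15] E. de Klerk, D. V. Pasechnik and J. P. Warners, On approximate graph colouring and MAX-k-CUT algorithms based on the θ-function, *Journal of Combinatorial Optimization* **8** (2004), pp. 267–294.

[16] P. Manurangsi and L. Trevisan, Mildly exponential time approximation algorithms for vertex cover, uniform sparsest cut and related problems, arXiv:1807.09898, 2018.

[17] OpenAI, *The Unique Games Theorem*, preprint, github.com/openai/math, September 2026.

[18] P. Raghavendra and N. Tan, Approximating CSPs with global cardinality constraints using SDP hierarchies, *Proceedings of the 23rd ACM-SIAM Symposium on Discrete Algorithms*, 2012.
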